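\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{{\rm E}}
\newcommand{\MSE}{{\rm MSE}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\I}{\mathbb{I}}

\begin{document}

\title{\textbf{Singular ridge regression with arbitrary data: the irreducible part of the generalization error}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The characteristic error of a ridge regression is the error obtained with the exact regularized coefficient. This paper determines how much of it is irreducible. For every square integrable law, dimension, sample size, and regularization strength, the generalization error with estimated parameters is at least $3/4$ of the characteristic error, even after the noise is subtracted from both. The constant $3/4$ is optimal. For general convex penalties the optimal constant for the total errors is $9/16$, and the lasso is extremal. The ridge result rests on an exact formula: the mean of the estimator is a population ridge regression computed with an operator weight. We bound that weight on both sides by the harmonic and arithmetic means of the leverages. This quantifies the additional regularization induced by a finite sample with no hypothesis on the law beyond second moments.
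\end{abstract}

\section{Introduction}

Ridge regression~\cite{HK} is routinely applied when no linear model links the variables and the least squares problem is ill-posed. The natural target is then the population ridge coefficient $B_\lambda$. Grigoryeva and Ortega~\cite{GO} studied the estimator $\widehat B_\lambda$ from this point of view. They computed its training and generalization errors, conditionally on the covariates, when the residuals are normal and homoscedastic. Their reference point is the error committed by $B_\lambda$ itself, which they call \emph{characteristic} or \emph{irreducible}.

The second name raises a question. The coefficient $B_\lambda$ minimizes a penalized error, so nothing obviously prevents $\widehat B_\lambda$ from predicting much better than the parameter it estimates. Does a large characteristic error, which can be computed from second moments alone, really disqualify a model?

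The lower bounds on the bias that we know of need more structure. The bound of Opper and Vivarelli~\cite{OV} is averaged over a Gaussian prior matched to the penalty. That of Tsigler and Bartlett~\cite{TB} is averaged over random signs of the coefficient, with sub-Gaussian covariates. The formulas of Cheng and Montanari~\cite{CM} and of Misiakiewicz and Saeed~\cite{MS} apply to a fixed target, but require concentration of quadratic forms in the covariates. The saturation theorem of Li, Zhang, and Lin~\cite{LZL} is asymptotic and concerns H\"older kernels with a polynomial spectrum. The analyses of Hsu, Kakade, and Zhang~\cite{HKZ} and of Mourtada and Rosasco~\cite{MR} need little more than boundedness, but they bound the error from above, and \cite{MR} points out that its bias estimate has no matching lower bound.

The first main contribution of this paper is a complete answer to the question. If $\sigma^2$ is the noise variance, then every square integrable law, every sample size $N$, and every $\lambda>0$ satisfy
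\begin{equation}\label{intro}
\MSE^\lambda_{\rm testing}-\sigma^2\ \geq\ \tfrac34\left(\MSE^\lambda_{\rm char}-\sigma^2\right).
\end{equation}
The constant cannot be improved, already with one covariate. A finite sample can therefore beat the exact coefficient, but by a quarter at most. Versions of \eqref{intro} hold for dependent samples, for different training and testing laws, and for the conditional error of~\cite{GO}. We also find the optimal constant for the total error under general convex penalties, which is $9/16$, and we show that it is zero for gradient flow and other spectral methods that do not saturate.

The second main contribution is an exact description of the mean of $\widehat B_\lambda$. It solves a population ridge problem in which the squared error is weighted by an operator $W$, and we bound $W$ from both sides by explicit functions of the leverages. The idea that a finite sample acts as additional regularization is familiar. It appears as a replica approximation in~\cite{MO}, as a consequence of concentration in~\cite{CM,MS}, and as an identity for determinantal surrogates of the sample in~\cite{DLM}. Here it is established for independent samples of any size from any square integrable law. It strengthens \eqref{intro} to a bound that can remain informative as $\lambda\to0$. Our upper bounds concern only the mean predictor; we do not bound the variance from above.

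Section~\ref{sec mean} introduces the setup and the weight $W$. Section~\ref{sec errors} contains the results on the errors. Three examples accompany both sections, and the proofs are collected in Section~\ref{sec app}.

\medskip

\noindent{\bf Notation and conventions:} The covariates take values in $\cH$, which is either $\mathbb R^p$ or a separable real Hilbert space, so kernel ridge regression is included. We write $b^\top\x$ and $|b|$ for the inner product and norm of $\cH$, $\I$ for the identity, and $\preceq$ for the order of self-adjoint operators. The inner product and norm of $L^2=L^2(P)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. In an operator inequality on $L^2$, a function stands for multiplication by it. The dependent variable is scalar. Multivariate ridge errors are sums over the components of the response, so the ridge bounds extend to them with the same constants.

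\medskip

\noindent{\bf Glossary of symbols.} $\z=(\x,y)$ is an observation with law $P$, and $\tau:=\lambda N$.

\noindent $S:\cH\to L^2$ is given by $(Sb)(\z):=b^\top\x$.

\noindent $\Sigma:=S^*S=\E[\x\x^\top]$ has eigenvalues $\mu_1\geq\mu_2\geq\cdots$, continued by zeros if $p<\infty$.

\noindent $f:=\E[y\mid\x]$ is the regression function and $\sigma^2:=\|y-f\|^2$.

\noindent $\cE(b):=\|f-Sb\|^2$ is the excess error of $b$, so that $\|y-Sb\|^2=\sigma^2+\cE(b)$.

\noindent $\overline B_\lambda:=\E[\widehat B_\lambda]$ is the mean of the ridge estimator.

\section{Ridge regressions and the mean of the ridge estimator}\label{sec mean}

\subsection{The setup}

The only standing hypothesis on the law $P$ is that of~\cite{GO}.

\medskip

\noindent{\bf (A1)} {\it $\E|\x|^2<\infty$ and $\E[y^2]<\infty$.}

\medskip

\noindent For $\lambda>0$, the ridge regression coefficient is
\[
B_\lambda:=\mathop{\rm arg\,min}_{b\in\cH}\left(\|y-Sb\|^2+\lambda|b|^2\right)=(\Sigma+\lambda\I)^{-1}S^*y .
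\]
It does not change if $y$ is replaced by $f$. Since $f-SB_\lambda=\lambda(SS^*+\lambda\I)^{-1}f$, we have
\begin{equation}\label{scaling}
\cE(B_\lambda)\leq\cE(B_{t\lambda})\leq t^2\,\cE(B_\lambda),\qquad t\geq1 .
\end{equation}

\subsection{The finite sample ridge estimator and the effective weight}

Let $\z_i=(\x_i,y_i)$, $i\in\{1,\dots,N\}$, be a training sample. Let $X$ have columns $\x_i$ and let $Y:=(y_1,\dots,y_N)$. We consider the estimator
\[
\widehat B_\lambda:=(XAX^\top+\lambda N\I)^{-1}XAY^\top ,
\]
where $A$ is a matrix of order $N$ with $0\preceq A\preceq\I$ that may depend on $X$. The usual estimator has $A=\I$, the one in~\cite{GO} uses the centering matrix, and a diagonal $A$ selects or downweights observations. We use two sampling hypotheses.

\medskip

\noindent{\bf (A2)} {\it The average of the laws of $\z_1,\dots,\z_N$ is at most $cP$ for some $c\geq1$, and $\E[y_i\mid X]=f(\x_i)$ for all $i$.}

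\medskip

\noindent{\bf (A3)} {\it The observations are independent with law $P$, and $A=\I$.}

\medskip

\noindent Hypothesis {\bf(A3)} implies {\bf(A2)} with $c=1$. Hypothesis {\bf(A2)} allows any dependence among the $\x_i$, as well as a training law different from the testing law $P$.

For $u\in L^2$ and $\beta\in\cH$, put $\mathbf u:=(u(\z_i))_{i\leq N}$ and
\[
\widehat L(u,\beta):=\frac1N(\mathbf u-X^\top\beta)^\top A(\mathbf u-X^\top\beta)+\lambda|\beta|^2 .
\]
The central object of the paper is the cost of fitting $u$ with a random coefficient of \emph{mean zero}:
\begin{equation}\label{cell}
Q(u):=\inf\left\{\E\,\widehat L(u,\beta)\ :\ \E|\beta|^2<\infty,\ \E[\beta]=0\right\}.
\end{equation}
Here $\beta$ may depend on the sample. By Jensen's inequality, allowing it to depend on further random variables does not change the infimum. This definition is modeled on the cell problem for the effective conductivity of a random medium~\cite{JKO}.

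\subsection{The properties of the ridge estimator}

\begin{theorem}\label{thm mean}
Assume {\bf(A1)} and {\bf(A2)}. There is an operator $W$ on $L^2$, with $0\preceq W\preceq c\,\I$, such that $Q(u)=\langle u,Wu\rangle$. It satisfies
\begin{equation}\label{mean}
\overline B_\lambda=\mathop{\rm arg\,min}_{b\in\cH}\left(Q(y-Sb)+\lambda|b|^2\right)=(S^*WS+\lambda\I)^{-1}S^*Wy ,
\end{equation}
and the same holds with $f$ in place of $y$.
\end{theorem}

We call $W$ the \emph{effective weight}. If it were equal to $\theta\I$, then $\overline B_\lambda$ would be exactly $B_{\lambda/\theta}$. In general $W$ is not a multiplication operator and does not commute with $SS^*$. It can nevertheless be placed between two multiplication operators.

Under {\bf(A3)}, extend the sample to an infinite independent sequence. Keeping $\tau=\lambda N$ fixed, define the \emph{leverage} of a point $\x$ with respect to the first $n$ observations by
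\[
h_n(\x):=\x^\top R_n\x,\qquad R_n:=\Big(\sum_{i=1}^n\x_i\x_i^\top+\tau\I\Big)^{-1}.
\]

\begin{theorem}\label{thm leverage}
Assume {\bf(A1)} and {\bf(A3)}. For every integer $k\geq1$,
\begin{equation}\label{sandwich}
\frac1N\sum_{n=0}^{N-1}\frac1{1+\E[h_n(\x)]}\ \preceq\ W\ \preceq\ \Big(1+\sqrt{\tfrac2k}\,\Big)\frac{N+k+1}{N}\;\E\left[\frac1{1+h_{N+k}(\x)}\right],
\end{equation}
where the expectations are over the sample, with $\x$ fixed.
\end{theorem}

The choice $k=\lceil N^{2/3}\rceil$ makes the prefactor $1+O(N^{-1/3})$. Apart from this factor and the shift in the sample size, the upper bound is exact on pure noise: if $\E[u\mid\x]=0$, then $Q(u)=\int u^2\,\E[(1+h_{N-1})^{-1}]\,dP$.

Weights of the form $1/(1+h)$ occur in the approximate theory of Malzahn and Opper~\cite{MO}. The lower bound is a rigorous operator counterpart of the ``upper continuous'' approximation of Sollich and Halees~\cite{SH}, and uses their device of adding one observation at a time. The upper bound is harder. Its proof depends on the fact that the interaction between two observations, given all the others, is a positive definite kernel.

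\subsection{Examples}

In applications we need a subspace $\cV\subset L^2$ that contains $f$ and the range of $S$, together with numbers $0\leq\omega\leq\theta$, $\theta>0$, such that
\begin{equation}\label{omega theta}
\omega\|u\|^2\leq Q(u)\leq\theta\|u\|^2\qquad\mbox{for all }u\in\cV .
\end{equation}
The choice $\cV=L^2$, $\omega=0$, $\theta=c$ is always valid. The examples improve on it under {\bf(A3)}.

\medskip

\noindent$\blacktriangleright$ {\bf Example A. Linear model with dependent coordinates.} Let $\Sigma\neq0$, let $\cV$ be the closure of the range of $S$, and let $f\in\cV$. Suppose that, for some constant $M$:
\begin{description}
\item[(a)] $\int u^4\,dP\leq M\|u\|^4$ for all $u\in\cV$;
\item[(b)] any five orthonormal elements of $\cV$ have a joint density bounded by $M$.
\end{description}
Every centered log-concave vector satisfies both conditions with a universal $M$~\cite[Section 5]{LV}. The conditions also allow heavy tails, and they do not force quadratic forms to concentrate.

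\begin{proposition}\label{prop A}
Let $T_N:=\sum_{j\geq N+6}\mu_j$, and let $\nu_N>0$ solve $\log_2\det(\I+\Sigma/\nu_N)=N/(2M)$. In Example A, \eqref{omega theta} holds with
\[
\frac\lambda\theta=\max\Big\{\lambda,\frac{T_N}{C_MN}\Big\},\qquad\frac\lambda\omega=\max\{2\lambda,\nu_N\},
\]
where $C_M$ depends only on $M$. $\blacktriangleleft$
\end{proposition}

\noindent$\blacktriangleright$ {\bf Example B. Nonlinear model with bounded covariates.} Suppose that $|\x|\leq\kappa$. Then $h_n\leq\kappa^2/\tau$, so \eqref{omega theta} holds on all of $L^2$ with
\begin{equation}\label{bounded}
\theta=1,\qquad\omega=\frac{\lambda N}{\lambda N+\kappa^2}.
\end{equation}
An analogous bound for prior-averaged errors is given in~\cite{TWO}. $\blacktriangleleft$

\medskip

\noindent$\blacktriangleright$ {\bf Example C. Nonlinear model with an invariant kernel.} Let $\x$ be the feature vector of a kernel. Suppose that a group acts transitively on the inputs and preserves both their law and the kernel. This covers dot-product kernels on spheres and hypercubes of any dimension, with uniform inputs.

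Let $n=N+k+1$ and let $K_n$ be the Gram matrix of $n$ observations. The function $\E[(1+h_{n-1})^{-1}]$ is constant, and it equals the mean of a diagonal entry of $\tau(K_n+\tau\I)^{-1}$. Hence the upper bound in \eqref{omega theta} holds on all of $L^2$ with
\begin{equation}\label{stieltjes}
\frac\lambda\theta=\frac1{\big(1+\sqrt{2/k}\,\big)\,\E\,{\rm trace}\,(K_n+\tau\I)^{-1}} .
\end{equation}
The reciprocal of this trace is the estimate of the effective regularization proposed in~\cite{Jacot} under a Gaussian universality assumption. $\blacktriangleleft$

\section{Evaluation of the irreducible generalization error}\label{sec errors}

\subsection{The characteristic and the total errors}

Following~\cite{GO}, the characteristic error and the conditional total testing error, for an independent testing sample with law $P$, are
\[
\MSE^\lambda_{\rm char}:=\sigma^2+\cE(B_\lambda),\qquad\MSE^\lambda_{{\rm testing}|X}:=\sigma^2+\E\big[\cE(\widehat B_\lambda)\mid X\big].
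\]
The unconditional testing (generalization) and training errors are
\[
\MSE^\lambda_{\rm testing}:=\E\big[\MSE^\lambda_{{\rm testing}|X}\big],\qquad\MSE^\lambda_{\rm training}:=\frac1N\sum_{i=1}^N\E\big[(y_i-\widehat B_\lambda^\top\x_i)^2\big].
\]

\subsection{The total testing error}

\begin{theorem}[Three quarters law]\label{thm main}
Assume {\bf(A1)} and {\bf(A2)}. For every $N\geq1$ and $\lambda>0$:
\begin{description}
\item[(i)] $\MSE^\lambda_{\rm testing}-\sigma^2\geq\frac34\big(\MSE^{\lambda/c}_{\rm char}-\sigma^2\big)$.
\item[(ii)] For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\MSE^\lambda_{{\rm testing}|X}-\sigma^2\geq\tfrac34\big(\MSE^{\delta\lambda/c}_{\rm char}-\sigma^2\big).
\]
\end{description}
If the condition $\E[y_i\mid X]=f(\x_i)$ is dropped, both statements hold with $\sigma^2$ replaced by zero.
\end{theorem}

For $c=1$, part {\bf(i)} is \eqref{intro}. The last sentence covers every strictly stationary square integrable time series, without a mixing condition. The theorem follows from the next one, which turns any bound on the effective weight into a bound on the errors.

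\begin{theorem}\label{thm two sided}
Assume {\bf(A1)}, {\bf(A2)}, and \eqref{omega theta}. Then
\[
\MSE^\lambda_{\rm testing}-\sigma^2\ \geq\ \cE(\overline B_\lambda)\ \geq\ \frac{3+\omega/\theta}{4}\,\cE(B_{\lambda/\theta}).
\]
If $\omega>0$, then also $\cE(\overline B_\lambda)\leq(\theta/\omega)^2\,\cE(B_{\lambda/\theta})$.
\end{theorem}

\noindent$\blacktriangleright$ {\bf Example A (continued).} For every spectrum and every fixed $f\in\cV$, the excess testing error is at least $\frac34\cE(B_\nu)$ with $\nu=\max\{\lambda,T_N/(C_MN)\}$. Suppose now that $\mu_j\asymp j^{-a}$ for $j\leq p$, with $a>1$ and $2N+12\leq p\leq\infty$. Then $T_N/N\asymp N^{-a}$. Comparison with an integral gives $\log\det(\I+\Sigma/\nu)=O(\nu^{-1/a})$, so $\nu_N=O(N^{-a})$. By \eqref{scaling},
\[
\cE(\overline B_\lambda)\asymp\cE(B_{\lambda+N^{-a}})
\]
uniformly in $N$, $\lambda>0$, and $f\in\cV$. This determines the squared bias of every such target up to constants, all the way to interpolation. $\blacktriangleleft$

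\medskip

\noindent$\blacktriangleright$ {\bf Example B (continued).} With $\omega$ as in \eqref{bounded}, every regression function satisfies
\begin{equation}\label{B bounds}
\frac{3+\omega}4\,\cE(B_\lambda)\leq\cE(\overline B_\lambda)\leq\frac1{\omega^2}\,\cE(B_\lambda).\qquad\blacktriangleleft
\end{equation}

\noindent$\blacktriangleright$ {\bf Example C (continued).} The excess testing error is at least $3/4$ of the excess characteristic error at the strength \eqref{stieltjes}. This holds for every target and needs no relation between $N$ and the input dimension. $\blacktriangleleft$

\begin{remark}\normalfont
The harmonic mean of $1+h$ in the upper bound \eqref{sandwich} cannot be replaced by its median or its arithmetic mean, even at the cost of a constant. Let $y=1$ and $\x=(1,\epsilon\,\mathbf e_J)$, where $\epsilon$ is a random sign and $\mathbf e_J$ is a uniformly chosen basis vector of $\mathbb R^m$, $m=\lceil N^{3/2}\rceil$.

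If the sample contains two points with equal $J$ and opposite signs, then $\cE(\widehat B_\lambda)\to0$ as $\lambda\to0$; in any case $\cE(\widehat B_\lambda)\leq1$. Such a pair is absent with probability $O(e^{-c'\sqrt N})$ for some $c'>0$. Indeed, the first half of the sample contains $N/4$ distinct points except with exponentially small probability, and the second half must then miss all their partners.

On the other hand, $h_{N+1}(\x)\geq1/\tau$ with probability at least $1-(N+1)/m$. The modified bound and Theorem~\ref{thm two sided} would therefore force a testing error of order at least $N^{-2}$ for all $\lambda$, a contradiction.
\end{remark}

\subsection{The total training error}

The characteristic error is the training error of an infinite sample. The three quarters law persists when that sample is finite, which gives a lower bound that can be estimated from data.

\begin{proposition}\label{prop training}
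Assume {\bf(A1)} and {\bf(A3)}, and indicate the sample size in parentheses. For all $N'\geq N$,
\[
\max\Big\{\MSE^\lambda_{\rm training}(N),\ \tfrac34\,\MSE^\lambda_{\rm training}(N')\Big\}\ \leq\ \sigma^2+\cE\big(\overline B_\lambda(N)\big)\ \leq\ \MSE^\lambda_{\rm testing}(N).
\]
\end{proposition}

\subsection{Optimality of the constants}

\begin{theorem}\label{thm sharp}
Under {\bf(A3)}, consider the ratio $(\MSE^\lambda_{\rm testing}-\sigma^2)/(\MSE^\lambda_{\rm char}-\sigma^2)$ for a fixed $\lambda>0$.
\begin{description}
\item[(i)] For every fixed $N$, its infimum over laws with one covariate and finite support is $3/4$.
\item[(ii)] For every $\omega\in(0,1)$, its infimum over all $N$ and all laws with $|\x|^2\leq\lambda N(1/\omega-1)$ is $(3+\omega)/4$.
\end{description}
Both infima are approached with $\sigma^2=0$, so they are also optimal for the total errors.
\end{theorem}

By continuity, the same values are approached if a small independent normal noise is added. Normality and homoscedasticity thus do not improve the constants.

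\subsection{Other regularization methods}

Let $\cH=\mathbb R^p$. For any regularization method, define the characteristic error as the mean square error of the coefficient obtained by applying the method to $P$ instead of the sample.

\begin{theorem}\label{thm other}
Assume {\bf(A1)} and {\bf(A3)}, and fix $N$.
\begin{description}
\item[(i)] Let $\Phi:\mathbb R^p\to\mathbb R\cup\{\infty\}$ be proper and convex. Let $B$ minimize $\|y-Sb\|^2+\Phi(b)$, and let $\widehat B$ be a measurable minimizer of $\frac1N\sum_i(y_i-b^\top\x_i)^2+\Phi(b)$. Then
\[
\E\|y-S\widehat B\|^2\geq\tfrac9{16}\,\|y-SB\|^2 .
\]
The constant is optimal, already when $\Phi$ is a multiple of the $\ell^1$ norm.
\item[(ii)] Let $\widehat B=g(\frac1NXX^\top)\frac1NXY^\top$ and $B=g(\Sigma)S^*y$. Suppose that $\psi(s):=1-sg(s)$ is bounded, is not identically zero on $(0,\infty)$, and satisfies $\liminf_{s\to\infty}s|\psi(s)|=0$. Then the infimum of $\E\|y-S\widehat B\|^2/\|y-SB\|^2$ over noiseless linear models with two covariates is zero.
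\end{description}
\end{theorem}

Part {\bf(ii)} applies to gradient flow, iterated Tikhonov regularization, and spectral cut-off. For those methods the characteristic error gives no universal lower bound on the generalization error.

\section{Appendices}\label{sec app}

\subsection{Proof of Theorem~\ref{thm mean}}

Consider the Hilbert space of square integrable random elements of $\mathbb R^N\oplus\cH$. In it, $Q(u)$ is the squared distance from $(N^{-1/2}A^{1/2}\mathbf u,0)$ to the linear subspace of those elements that have the form $(N^{-1/2}A^{1/2}X^\top\beta,\sqrt\lambda\,\beta)$ with $\E[\beta]=0$. Hence $Q$ is a nonnegative quadratic form. The choice $\beta=0$ and {\bf(A2)} give $Q(u)\leq c\|u\|^2$, which proves the existence of $W$.

For $t\in L^2$, let $\widehat B(t)$ minimize $\widehat L(t,\cdot)$, so that $\widehat B(y)=\widehat B_\lambda$. It is square integrable because $\lambda|\widehat B(t)|^2\leq\widehat L(t,0)$. Any square integrable $\beta$ with mean $b$ satisfies
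\[
\E\,\widehat L(t,\beta)=\E\,\widehat L(t-Sb,\beta-b)+\lambda|b|^2 .
\]
The infimum of the right side over all $\beta$ is $\inf_b\,(Q(t-Sb)+\lambda|b|^2)$. The left side attains that infimum at $\beta=\widehat B(t)$. Therefore $b=\E[\widehat B(t)]$ is the unique minimizer of $Q(t-Sb)+\lambda|b|^2$, and
\begin{equation}\label{corrector}
Q(t-Sb)=\E\,\widehat L\big(t-Sb,\widehat B(t)-b\big).
\end{equation}
Taking $t=y$ proves \eqref{mean}. Finally, $\E[\widehat B(y)\mid X]=\widehat B(f)$, which gives the statement for $f$. This last step is the only use of the condition $\E[y_i\mid X]=f(\x_i)$. $\blacksquare$

\subsection{Proof of Theorem~\ref{thm leverage}}

With $\tau$ fixed, define
\[
F_n(u,\beta):=\sum_{i=1}^n\big(u(\z_i)-\beta^\top\x_i\big)^2+\tau|\beta|^2,\qquad G_n(u):=\inf_{\E[\beta]=0}\E\,F_n(u,\beta).
\]
Then $G_0=0$ and $G_N=NQ$. Define the operator $C_n\succeq0$ by $b^\top C_nb=G_n(Sb)$. The minimizer of $F_n(Sb,\cdot)$ is $b-\tau R_nb$. By the previous proof, its mean is $(C_n+\tau\I)^{-1}C_nb$. Hence
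\begin{equation}\label{mean resolvent}
\E[R_n]=(C_n+\tau\I)^{-1}.
\end{equation}

\noindent{\bf The lower bound.} Let $\beta$ be a square integrable function of $\z_1,\dots,\z_{n+1}$ with mean zero, and put $b(\z):=\E[\beta\mid\z_{n+1}=\z]$. Given $\z_{n+1}=\z$, the variable $\beta-b(\z)$ is admissible in the definition of $G_n$. Applying Jensen's inequality to the last summand of $F_{n+1}$, we obtain
\[
\E[F_{n+1}(u,\beta)\mid\z_{n+1}=\z]\geq G_n\big(u-S[b(\z)]\big)+\tau|b(\z)|^2+\big(u(\z)-b(\z)^\top\x\big)^2 .
\]
Expand $G_n$ and integrate over $\z$. The term linear in $b(\z)$ vanishes because $\int b\,dP=0$. Thus
\[
\E\,F_{n+1}(u,\beta)\geq G_n(u)+\int\Big(b^\top(C_n+\tau\I)b+(u-b^\top\x)^2\Big)\,dP .
\]
By \eqref{mean resolvent}, the minimum of the integrand over $b\in\cH$ is $u^2/(1+\E[h_n(\x)])$. Therefore
\begin{equation}\label{one step}
G_{n+1}(u)\geq G_n(u)+\int\frac{u^2}{1+\E[h_n(\x)]}\,dP .
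\end{equation}
Summing over $n<N$ gives the lower bound.

\medskip

\noindent{\bf The upper bound.} Fix $u$. The minimizer of $F_n(u,\cdot)$ is $\beta_n:=R_n\sum_{i\leq n}u(\z_i)\x_i$. With $|b|_n^2:=b^\top R_n^{-1}b$, we have
\begin{equation}\label{pythagoras}
F_n(u,\beta)=F_n(u,\beta_n)+|\beta-\beta_n|_n^2 .
\end{equation}
Put
\[
L_n:=\E\,F_n(u,\beta_n),\qquad a_n:=\int\frac{u\,\x}{1+h_n(\x)}\,dP,\qquad D_n:=n\,\E\int\frac{u^2}{1+h_{n-1}(\x)}\,dP .
\]
The random vector $a_n$ is bounded by {\bf(A1)}. The sequences $L_n$ and $D_n$ are nondecreasing, since $F_n$ increases and $h_n$ decreases with $n$.

\smallskip

\noindent\emph{Step 1: positivity of the interaction between two observations.} We claim that
\begin{equation}\label{schur}
L_{n+2}+(n+2)(n+1)\,\E[a_n^\top R_na_n]\leq D_{n+2}.
\end{equation}
Let $H:=\tau(K_{n+2}+\tau\I)^{-1}$, where $K_{n+2}$ is the Gram matrix of the first $n+2$ covariates. Then $0\preceq H\preceq\I$ and $F_{n+2}(u,\beta_{n+2})=\sum_{i,j}H_{ij}u(\z_i)u(\z_j)$. Write $\z,\z'$ for the last two observations. By the Schur complement formula, the last diagonal entry of $H$ is $1/(1+h_{n+1}(\x'))$, and its last $2\times2$ diagonal block is
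\[
\begin{pmatrix}1+h_n(\x)&\x^\top R_n\x'\\ \x^\top R_n\x'&1+h_n(\x')\end{pmatrix}^{-1}.
\]
Exchangeability gives
\[
L_{n+2}=D_{n+2}+(n+2)(n+1)\,\E\big[H_{n+1,n+2}\,u(\z)u(\z')\big].
\]
Condition on the first $n$ observations, and set
\[
e(\z):=\frac{R_n^{1/2}\x}{\sqrt{1+h_n(\x)}},\qquad v(\z):=\frac{u(\z)}{\sqrt{1+h_n(\x)}},\qquad\gamma:=e(\z)^\top e(\z').
\]
Then $|e|<1$, and inverting the block gives
\[
-H_{n+1,n+2}\,u(\z)u(\z')=v(\z)v(\z')\frac{\gamma}{1-\gamma^2}=\sum_{j\geq0}v(\z)v(\z')\,\gamma^{2j+1}.
\]
At each $(\z,\z')$ the terms have a common sign, so the partial sums are dominated by $|u(\z)u(\z')|$. We may therefore integrate term by term. The integral of the $j$th term is $\big|\int v\,e^{\otimes(2j+1)}dP\big|^2\geq0$, and for $j=0$ it equals $a_n^\top R_na_n$. This proves \eqref{schur}.

\smallskip

\noindent\emph{Step 2: a coefficient with mean zero.} The Sherman--Morrison formula gives $R_{n+1}\x_{n+1}=R_n\x_{n+1}/(1+h_n(\x_{n+1}))$. By exchangeability, $\E[\beta_{n+1}]=(n+1)\E[R_na_n]$. Hence
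\[
\beta:=\beta_{n+1}-(n+1)R_na_n
\]
has mean zero. For $n\geq N$ it follows that $G_N(u)\leq\E\,F_N(u,\beta)\leq\E\,F_n(u,\beta)$.

Let $D:=D_{N+k+1}$ and $d_n:=D-L_n$. By \eqref{schur}, $D\geq d_N\geq\dots\geq d_{N+k+1}\geq0$. For $N\leq n\leq N+k-1$, relations \eqref{pythagoras} and \eqref{schur} give, respectively,
\[
\E|\beta_{n+1}-\beta_n|_n^2\leq L_{n+1}-L_n=d_n-d_{n+1},\qquad\E|(n+1)R_na_n|_n^2\leq D-L_{n+2}\leq d_{n+1}.
\]
Using \eqref{pythagoras} again, together with Minkowski's inequality, we get
\[
G_N(u)\leq L_n+\Big(\sqrt{d_n-d_{n+1}}+\sqrt{d_{n+1}}\Big)^2=D+2\sqrt{d_{n+1}(d_n-d_{n+1})}.
\]

\smallskip

\noindent\emph{Step 3: the choice of $n$.} Since $d_{n+1}(d_n-d_{n+1})\leq\frac12(d_n^2-d_{n+1}^2)$, these $k$ products sum to at most $D^2/2$. One of them is therefore at most $D^2/(2k)$. This gives $G_N(u)\leq(1+\sqrt{2/k})D$, which is the upper bound.

Finally, if $\E[u\mid\x]=0$, then $\beta_N$ has mean zero and the off-diagonal terms of $L_N$ vanish. Hence $G_N(u)=L_N=D_N$, as stated after the theorem. $\blacksquare$

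\subsection{Proof of Proposition~\ref{prop A}}

\noindent{\bf The value of $\theta$.} We may assume $T_N>0$. Condition on $\x_1,\dots,\x_{N+1}$, and let $\Pi$ be the projection onto the orthogonal complement of their span. Then $h_{N+1}(\x)\geq|\Pi\x|^2/\tau$. By interlacing, the $j$th eigenvalue of $\Pi\Sigma\Pi$ is at least $\eta_j:=\mu_{N+1+\max(j,5)}$. Hence
\[
|\Pi\x|^2\geq\sum_{j:\,\eta_j>0}\eta_j\zeta_j^2
\]
for some orthonormal $\zeta_j\in\cV$. The sum $T:=\sum_j\eta_j$ satisfies $T\geq T_N$ and $\eta_j\leq T/5$.

Lay half-open intervals of lengths $5\eta_j/T\leq1$ end to end in $[0,5)$. Let $I$ be the set of indices of the intervals hit by $U,U+1,\dots,U+4$, with $U$ uniform on $[0,1)$. This set has five elements and contains $j$ with probability $5\eta_j/T$. Thus $\sum_j\eta_j\zeta_j^2=(T/5)\,\E_U\sum_{j\in I}\zeta_j^2$. Jensen's inequality and {\bf(b)} give
\[
\int|\Pi\x|^{-4}dP\leq\frac{25}{T^2}\Big(1+M\int_{\{t\in\mathbb R^5:\,|t|\leq1\}}|t|^{-4}dt\Big),
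\]
and the last integral is finite. By Cauchy--Schwarz and {\bf(a)}, $\int u^2/(1+h_{N+1})\,dP\leq C'_M\tau\|u\|^2/T_N$ for $u\in\cV$. Theorem~\ref{thm leverage} with $k=1$, together with $W\preceq\I$, gives the stated $\theta$.

\medskip

\noindent{\bf The value of $\omega$.} Put $t_0:=0$ and $t_{n+1}:=t_n+\big(1+M\sum_j\mu_j/(t_n\mu_j+\tau)\big)^{-1}$. We show by induction that $G_n(u)\geq t_n\|u\|^2$ on $\cV$. If this holds for $n$, then \eqref{mean resolvent} gives $\E[R_n]\preceq(t_n\Sigma+\tau\I)^{-1}$. By {\bf(a)} and Cauchy--Schwarz,
\[
\int u^2\,\E[h_n(\x)]\,dP\leq M\|u\|^2\sum_j\frac{\mu_j}{t_n\mu_j+\tau}.
\]
Now apply Jensen's inequality in \eqref{one step}, for the probability measure $u^2dP/\|u\|^2$. This completes the induction.

Let $s_j:=(t_{n+1}-t_n)\mu_j/(t_n\mu_j+\tau)$. The recursion reads $1=t_{n+1}-t_n+M\sum_js_j$. As $M\geq1$, we have $s_j\leq1$, and so
\[
s_j\leq\log_2(1+s_j)=\log_2\frac{t_{n+1}\mu_j+\tau}{t_n\mu_j+\tau}.
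\]
Summing over $n<N$ gives $N\leq t_N+M\log_2\det(\I+t_N\Sigma/\tau)$. Hence $t_N\geq N/2$ or $t_N/\tau\geq1/\nu_N$. In either case $t_N/N\geq\omega$. $\blacksquare$

\subsection{Proofs of Theorems~\ref{thm main} and~\ref{thm two sided}}

The following lemma compares two ridge problems whose quadratic losses are ordered. For $s=1$, its constant is that of the estimate $\|\I-\Pi_1\Pi_2\|^2\leq4/3$ for two orthogonal projections, which can be read off the normal form in~\cite{Halmos}.

\begin{lemma}\label{lemma}
Let $s\in[0,1]$ and $\nu>0$. Let $q_0,q_1$ be bounded nonnegative quadratic forms with $(1-s)q_1\leq q_0\leq q_1$ on a subspace of $L^2$ that contains $t$ and the range of $S$. Let $b_i$ minimize $q_i(t-Sb)+\nu|b|^2$, and put $u:=t-Sb_0$ and $r:=t-Sb_1$. Then
\[
(1-s)^2q_1(u)\leq q_1(r)\leq\frac4{4-s}\,q_1(u).
\]
\end{lemma}

\noindent{\bf Proof.} We may assume $s>0$. We use the same letters for the associated bilinear forms. Put $v:=u-r=S(b_1-b_0)$ and $\Delta:=q_1-q_0$, so that $0\leq\Delta\leq sq_1$. Subtracting the two normal equations gives $q_1(r,v)-q_0(u,v)=\nu|b_1-b_0|^2\geq0$, that is,
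\[
q_1(v)\leq\Delta(u,v).
\]
Cauchy--Schwarz gives $q_1(v)\leq s^2q_1(u)$, and the triangle inequality yields the left bound. For the right bound, take $\alpha:=(4-s)/s$. By polarization,
\[
q_1(v)\leq\frac{\Delta(u+\alpha v)}{4\alpha}\leq\frac{s\,q_1(u+\alpha v)}{4\alpha}=\frac{s}{4\alpha}q_1(u)+\frac s2q_1(u,v)+\Big(1-\frac s4\Big)q_1(v).
\]
Hence $q_1(v)-2q_1(u,v)\leq q_1(u)/\alpha$. Adding $q_1(u)$ to both sides proves the claim. $\blacksquare$

\medskip

Convexity of $\cE$ gives $\E\,\cE(\widehat B_\lambda)\geq\cE(\overline B_\lambda)$. Apply the lemma on $\cV$ with
\[
t=f,\qquad q_1=\|\cdot\|^2,\qquad q_0=Q/\theta,\qquad\nu=\lambda/\theta,\qquad s=1-\omega/\theta .
\]
Then $b_1=B_{\lambda/\theta}$, and $b_0=\overline B_\lambda$ by Theorem~\ref{thm mean}. This proves Theorem~\ref{thm two sided}. The choice $\omega=0$, $\theta=c$ gives Theorem~\ref{thm main}{\bf(i)}.

For {\bf(ii)}, suppose that the $X$-measurable event on which the inequality fails has probability at least $\delta$. Conditionally on that event, the sample satisfies {\bf(A2)} with constant $c/\delta$. Part {\bf(i)}, applied to the conditional law, then contradicts the definition of the event. For the last assertion of the theorem, repeat both arguments with $t=y$. $\blacksquare$

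\subsection{Proof of Proposition~\ref{prop training}}

Write $Q_N$ for the form \eqref{cell}, now with $\lambda$ fixed, and put $u_N:=y-S\overline B_\lambda(N)$. The loss $\widehat L$ of $N+1$ observations is the average of the losses of its $N+1$ subsamples of size $N$. Hence $Q_N\leq Q_{N+1}\leq\|\cdot\|^2$. By \eqref{corrector},
\[
Q_N(u_N)=\MSE^\lambda_{\rm training}(N)+\lambda\,\E|\widehat B_\lambda-\overline B_\lambda|^2,
\]
so $\MSE^\lambda_{\rm training}(N)\leq\|u_N\|^2$. Lemma~\ref{lemma} with $t=y$, $q_0=Q_N$, $q_1=Q_{N'}$, and $s=1$ gives
\[
\tfrac34\,\MSE^\lambda_{\rm training}(N')\leq\tfrac34\,Q_{N'}(u_{N'})\leq Q_{N'}(u_N)\leq\|u_N\|^2 .
\]
Finally, $\|u_N\|^2=\sigma^2+\cE(\overline B_\lambda(N))\leq\MSE^\lambda_{\rm testing}(N)$ by convexity. $\blacksquare$

\subsection{Proof of Theorem~\ref{thm sharp}}

The lower bounds follow from \eqref{intro} and \eqref{B bounds}. By rescaling $\x$, we may assume $\lambda=1$. For $\omega\in[0,1)$ and $L>0$, define in $\mathbb R^2$
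\[
\phi:=L\big(\sqrt{2+\omega},\,1\big),\qquad u:=\big(\sqrt{2+\omega},\,-1\big),\qquad g:=u+2L\phi .
\]
Since $\phi_1u_1+\omega\phi_2u_2=2L$, the minimizer of $(g_1-b\phi_1)^2+\omega(g_2-b\phi_2)^2+b^2$ is $b_0=2L$. The minimizer of $|g-b\phi|^2+b^2$ is
\[
b_1=2L-\frac{(1-\omega)L}{1+(3+\omega)L^2}.
\]
Consequently,
\begin{equation}\label{ratio}
|g-b_0\phi|^2=3+\omega,\qquad\lim_{L\to\infty}|g-b_1\phi|^2=\Big|u+\frac{1-\omega}{3+\omega}\big(\sqrt{2+\omega},1\big)\Big|^2=4 .
\end{equation}
It remains to realize $|g-b_0\phi|^2$ and $|g-b_1\phi|^2$, for fixed $L$, as limits of testing and characteristic errors.

\medskip

\noindent{\bf Part (i).} Take $\omega=0$. Let $(x,y)$ equal $(\phi_1,g_1)$ with probability $1-\delta$, and $(\phi_2,g_2)/\sqrt\delta$ with probability $\delta$. As $\delta\to0$, we have $B_\lambda\to b_1$, and $\cE(b)\to|g-b\phi|^2$ locally uniformly. The estimator equals $b_0$ with probability at least $(1-\delta)^N$, and its absolute value is always at most $\max_i|g_i/\phi_i|$. The testing error therefore tends to $|g-b_0\phi|^2$. Now use \eqref{ratio}.

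\medskip

\noindent{\bf Part (ii).} Let $i\in\{1,2\}$, $\epsilon\in\{-1,1\}$, and $J\in\{1,\dots,m\}$ be independent and uniform. For large $N$, put
\[
\x:=\big(\sqrt2\,\phi_i,\ \mathbf 1_{\{i=2\}}\,d\,\epsilon\,\mathbf e_J\big),\qquad y:=\sqrt2\,g_i,\qquad d^2:=N(1/\omega-1)-2|\phi|^2 .
\]
The required bound on $|\x|$ holds. The last $m$ coordinates are orthogonal in $L^2$ to the first one and to $y$. Hence $B_\lambda=(b_1,0)$, and the characteristic error is $|g-b_1\phi|^2$.

We always have $|\widehat B_\lambda|^2\leq2|g|^2$, so the last $m$ coordinates contribute $O(d^2/m)$ to the testing error. As $m\to\infty$, the sampled values of $J$ are distinct with probability tending to one. On that event, minimizing over the last $m$ coordinates multiplies the loss of each observation of type $2$ by $N/(N+d^2)$. This factor tends to $\omega$ as $N\to\infty$. By the law of large numbers, the first coordinate of $\widehat B_\lambda$ then tends to $b_0$ in probability. Bounded convergence and \eqref{ratio} finish the proof. $\blacksquare$

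\subsection{Proof of Theorem~\ref{thm other}}

\noindent{\bf Part (i).} Put $r:=y-SB$ and $\widehat r:=y-S\widehat B$, and let $P_N$ denote the sample average. The optimality conditions along the segment between $B$ and $\widehat B$ are
\[
2\langle r,r-\widehat r\rangle\leq\Phi(\widehat B)-\Phi(B)\leq2P_N[\widehat r\,(r-\widehat r)].
\]
Since $\widehat r(r-\widehat r)\leq r^2/4$ pointwise, we get $\|r\|\,\|\widehat r\|\geq\|r\|^2-\frac14P_N[r^2]$. Taking expectations gives $\E\|\widehat r\|\geq\frac34\|r\|$, and the inequality follows from Jensen's inequality.

For optimality, let $m>N$, let $J$ be uniform on $\{1,\dots,m\}$, and let $y=1$. Take one covariate $x_T:=1+\mathbf 1_{\{J\in T\}}$ for each subset $T$ with at most $N$ elements. Let $\Phi(b):=2\gamma\sum_T|b_T|$ with $\gamma:=1+N/m$. Since $0\leq\E[yx_T]\leq\gamma$, the coefficient $B=0$ is optimal and the characteristic error is $1$.

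Let $T_0$ be the set of sampled values of $J$, and put $t:=(1-N/m)/4$. The coefficient equal to $t$ at $T_0$ and to zero elsewhere has residual $\gamma/2$ at every sample point. Thus $0<P_N[\widehat r\,x_T]\leq\gamma$, with equality exactly when $T\supset T_0$. These are the optimality conditions of the lasso.

All minimizers have the same sample residuals. Hence every minimizer is nonnegative, is supported on sets $T\supset T_0$, and has entries that sum to $t$. Its predictions lie in $[t,2t]$ everywhere. The testing error is therefore at most $(1-t)^2$, which tends to $9/16$ as $m\to\infty$.

\medskip

\noindent{\bf Part (ii).} Fix $s_0>0$ with $\psi(s_0)\neq0$, and let $s\geq s_0$. Put $\Sigma:={\rm diag}(2s,s_0)$, and let $v$ be a unit vector with $v_2^2=s_0/(2s)$. Then $v^\top\Sigma^{-1}v\leq1/s$, so $s\,vv^\top\preceq\Sigma$.

With probability $1-\delta$, let $\x=\sqrt s\,v$. Otherwise, let $\x$ be a centered normal vector with covariance $(\Sigma-(1-\delta)s\,vv^\top)/\delta$. Then $\E[\x\x^\top]=\Sigma$. For $y=v^\top\x$, the characteristic error is
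\[
v^\top\Sigma\,\psi(\Sigma)^2v\geq\frac{s_0^2\,\psi(s_0)^2}{2s}.
\]
The vector $v-\widehat B=\psi(\frac1NXX^\top)v$ is bounded, and it equals $\psi(s)v$ with probability at least $(1-\delta)^N$. As $\delta\to0$, the testing error tends to $\psi(s)^2v^\top\Sigma v\leq2s\,\psi(s)^2$. The infimum of the ratio is thus at most $4s^2\psi(s)^2/(s_0^2\psi(s_0)^2)$ for every $s\geq s_0$, and hence it is zero. $\blacksquare$

\end{document}
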